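# The exact cost per mode of learning continuous-variable quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of an $n$-mode bosonic state of bounded energy needs exponentially many copies, but the base of the exponential has been located only within wide margins. We determine it exactly, for every energy and every trace-distance error $\varepsilon\in(0,1)$. For a budget of $E\ge 1/2$ photons per mode, mixed states take $e^{2ng(E/\varepsilon)}$ copies up to polynomial factors, where $g$ is the bosonic entropy. With single-copy measurements they take $e^{3ng(E/\varepsilon)}$ copies. At low energy a second family of hardest states takes over, and we find its rate as well. Below these rates, the worst-case success probability of every algorithm vanishes exponentially. The results extend to all moment constraints, and they follow from a formula for the optimal tomography error under an arbitrary Hamiltonian.

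## I. Introduction

How many copies of an unknown quantum state are needed to describe it within trace distance $\varepsilon$? In finite dimension the answer is known up to constants. For small $\varepsilon$, states of rank $r$ in dimension $d$ take about $dr/\varepsilon^2$ copies [2, 3], or $dr^2/\varepsilon^2$ if the copies are measured one at a time [4–6].

For continuous-variable (CV) systems, Mele *et al.* [1] showed that the cost grows exponentially with the number of modes, with a base that diverges as $\varepsilon\to0$ (see also the review [7]). Their bounds fix this base up to a large constant factor for pure states, and up to a factor of order $1/\varepsilon$ for mixed states. Either uncertainty is raised to the power $n$ in the number of copies. Later work has settled the case of Gaussian states [8] and treated exponential energy bounds [9]. Sharp constants are also known for pure states of a fixed system in the limit of vanishing error [10]. To our knowledge, the base of the exponential has remained undetermined. We compute it here.

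### Energy-constrained states

Let $\hat N_n$ be the total photon number of $n$ modes. We consider the states with
$$\operatorname{Tr}[\rho\hat N_n]\le nE ,$$
where $E>0$ is the quantity called $N_{\rm phot}$ in [1]. Our results involve the bosonic entropy
$$g(x):=(x+1)\ln(x+1)-x\ln x .$$

We say that a tomography task has *rate* $R$ if the following two statements hold for all $n\ge1$ and $\delta\in(0,1)$. Here $L:=\frac{2n(1+R)}{\varepsilon(1-\varepsilon)}$, and $c$ is a universal constant.

* **Achievability.** $L^c\,e^{nR}\ln(2/\delta)$ copies suffice to reach error $\varepsilon$ with probability at least $1-\delta$.
* **Strong converse.** Every algorithm using $N$ copies has an admissible input on which it reaches error $\varepsilon$ with probability at most $L^c\sqrt{(N+1)e^{-nR}}$.

In particular, for fixed $E,\varepsilon,\delta$ the sample complexity is $e^{nR+O(\log n)}$, however close $\delta$ is to one. All theorems below are proven in the Supplemental Material (SM).

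**Theorem 1 (Rate for pure states).** *For all $E>0$ and $\varepsilon\in(0,1)$, tomography of energy-constrained pure states has rate $R_0=g(E/\varepsilon^2)$.*

Here the truncation algorithm of [1] is already optimal once its error budget is tuned, and the new content is the converse. For mixed states both directions need new arguments. The next theorem is our main result.

**Theorem 2 (Rate for mixed states).** *For all $E>0$ and $\varepsilon\in(0,1)$, tomography of energy-constrained mixed states has rate*
$$R_1=\max\Big\{\,2g(E/\varepsilon),\ \max_{\substack{0\le x\le y\\ (1-\varepsilon^2)x+\varepsilon^2y\le E}}\big[g(x)+g(y)\big]\Big\}. \tag{1}$$
*If $E\ge1/2$, then $R_1=2g(E/\varepsilon)$ for every $\varepsilon$. If $E<1/e$, the second term is strictly larger for all sufficiently small $\varepsilon$.*

For comparison, the explicit bounds stated in [1] place $e^{R_1}$ between $(E/16\varepsilon)^2$ and $e^2(E/\varepsilon^2+2)(20E/\varepsilon+2)$. Take one photon per mode and an error of $10\%$. That interval then runs from $0.39$, which is vacuous, to $1.5\times10^5$. By Theorem 2, each additional mode multiplies the number of copies by about $814$.

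The two terms in (1) describe two ways of hiding information. In the first, the state is the vacuum mixed with an unknown state of weight $\varepsilon$ at $E/\varepsilon$ photons per mode. In the second, a known mixed state at $x$ photons per mode is superposed, with amplitude $\varepsilon$, with an unknown isometric image of itself at $y$ photons per mode. Theorem 2 says that no intermediate strategy is harder than both.

### Single-copy measurements

Joint measurements on exponentially many copies are hard to realise. We can also determine the cost of doing without them.

**Theorem 3 (Rate for single-copy measurements).** *For all $E>0$ and $\varepsilon\in(0,1)$, tomography of energy-constrained mixed states by possibly adaptive single-copy measurements has rate*
$$R_2=\max\Big\{\,3g(E/\varepsilon),\ \max_{\substack{0\le x\le y\\ (1-\varepsilon^2)x+\varepsilon^2y\le E}}\big[2g(x)+g(y)\big]\Big\}.$$
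*If $E\ge1/2$, then $R_2=3g(E/\varepsilon)$. The rate is attained non-adaptively. For algorithms that measure up to $t$ copies at a time, the strong converse holds with $tN$ in place of $N$.*

In the example above, the factor per mode rises from $814$ to about $23\,000$. Measuring $e^{o(n)}$ copies at a time does not lower it.

Theorems 1–3 extend to the constraint $\operatorname{Tr}[\rho\hat N_n^k]\le(nE)^k$ for every real $k\ge1$. The rates are given in Theorem S11.

### Arbitrary Hamiltonians

The rates come from a statement that does not refer to bosons. Let $H=\sum_{i\ge1}h_i|i\rangle\langle i|$ in an orthonormal basis, with $0=h_1\le h_2\le\cdots$. Choose units in which the constraint reads $\operatorname{Tr}[\rho H]\le1$. Put $\kappa=1$ for unrestricted measurements and $\kappa=2$ for single-copy measurements. Define
$$\Delta_\kappa(M):=\sup\sqrt{\Big(\sum_a v_a\Big)^2+\Big(\sum_a\sqrt{u_av_a}\Big)^2}. \tag{2}$$
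The supremum runs over finite families of weights $u_a,v_a\ge0$ and indices $j_a\le i_a$ such that
$$j_a^\kappa\, i_a>M,\qquad \sum_a(u_a+v_a)=1,\qquad \sum_a(u_ah_{j_a}+v_ah_{i_a})\le1 .$$

**Theorem 4 (Optimal error for an arbitrary Hamiltonian).** *There is a universal constant $c$ such that, for all $H$, $\kappa\in\{1,2\}$, $M\ge1$ and $\eta,\delta\in(0,1)$:*

*(a) $c\,\eta^{-8}M\ln^6(2M)\ln(2/\delta)$ copies suffice to reach error $\Delta_\kappa(M)+\eta$ with probability at least $1-\delta$.*

*(b) Every algorithm using $N$ copies has an admissible input on which it reaches error $\Delta_\kappa(M)-\eta$ with probability at most $c\,\eta^{-8}\sqrt{(N+1)/M}$.*

The error $\Delta_\kappa(M)$ appears with coefficient one in both parts. This is essential, because losing any constant factor in $\varepsilon$ would change the rate.

## II. Discussion

We have found the exponential rate of CV tomography for pure states, for mixed states and for single-copy measurements, with a strong converse in each case. Theorem 4 reduces the mixed-state problem for any other Hamiltonian to a scalar optimisation over its spectrum.

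The polynomial factors are not optimised. Our bounds are therefore most informative for many modes, and at fixed $n$ they determine the power of $1/\varepsilon$ only up to an additive constant. We make no claim about running time. The exact polynomial prefactor and the rate of homodyne detection remain natural questions.

## III. Methods

### A. Quantum state tomography

An algorithm knows the constraint and receives $N$ copies of a state $\rho$ satisfying it. It outputs a classical description of a state $\tilde\rho$, which may be arbitrary. Its error is $d_{\rm tr}(\rho,\tilde\rho)=\frac12\|\rho-\tilde\rho\|_1$.

An algorithm measures *up to $t$ copies at a time* if each of its rounds applies a POVM to at most $t$ fresh copies and keeps only the classical outcome. The POVM may depend on earlier outcomes. Single-copy algorithms have $t=1$.

### B. Where the rates come from

The algorithm of [1] uses one cutoff for the dimension and one for the rank. We let the two cutoffs depend on each other. Write $\rho$ in terms of its lower triangular Cholesky factor in the energy basis. With about $M$ copies one can hope to learn the entries $(i,j)$ of this factor with $j^\kappa i\le M$.

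Each block of columns then has a learnable weight $u_a$ and a hidden weight $v_a$. Both cost energy, the first because the factor is triangular. The algorithm rescales the learnable parts to guard against the worst hidden weights, and the value of this game is (2). Conversely, Haar-random isometries turn each family in (2) into a hard instance.

For bosons it remains to evaluate (2). A Sturm comparison argument reduces the optimum to two components, and a $2\times2$ eigenvalue computation then leaves only the two terms in (1).

### C. Relation to earlier techniques

Hiding information in a weakly populated high-energy subspace is the idea behind the lower bounds of [1]. Their hard states are the prototypes of ours for Theorem 1 and for the first term in (1).

Bounding mutual information by Fisher information through a log-Sobolev inequality is due to [13], and was applied to tomography in [6]. The Fisher information estimates in Lemma S4 are known, in sharper form, from [5]. We include short proofs.

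Our algorithm calls the unbiased estimators of [11, 12]. Index sets of the form $ij\le M$ are the hyperbolic crosses of approximation theory [14].

---

# Supplemental material

## I. Preliminaries

### A. Notation and basics

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For Hermitian $O$, let
$$\operatorname{Tr}O_+=\max_{0\le T\le\mathbb 1}\operatorname{Tr}[TO].$$
This functional is subadditive and does not increase under partial traces. For states, $d_{\rm tr}(\rho,\tilde\rho)=\operatorname{Tr}(\rho-\tilde\rho)_+$. The letter $c$ and all implied constants are universal.

We use three standard facts.

* *Fano's inequality.* Consider an event that depends on random variables $U$ and $\mathsf O$. Suppose that for each fixed value of $\mathsf O$ it has probability at most $e^{-\Lambda}$ under the marginal law of $U$. Then its probability is at most $(I(U:\mathsf O)+\ln2)/\Lambda$.
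* *The minimax theorem* for continuous convex–concave functions on compact convex sets.
* *Pure-state tomography.* In dimension $d$, error $\eta$ is reached with probability $1-\delta$ from $O((d+\ln(1/\delta))/\eta^2)$ copies [16].

### B. Tools from the literature

**Lemma S1 (Amplification [15, Prop. 2.4]).** *If an estimator is within distance $\zeta$ of its target in some metric with probability at least $2/3$, then $O(\ln(2/\delta))$ independent runs give an estimate within $3\zeta$ with probability at least $1-\delta$.*

**Lemma S2 (Unbiased estimators [11, 12]).** *From $N$ copies of a finite-dimensional state $\rho$ one can obtain a Hermitian matrix $\hat\rho$ with $\mathbb E\hat\rho=\rho$ and*
$$\operatorname{Var}\operatorname{Tr}[O\hat\rho]\le\frac{2\operatorname{Tr}[\rho O^2]+\omega\operatorname{Tr}[O^2]}{N}\qquad\text{for all Hermitian }O .$$
*One can take $\omega=2/\sqrt N$ with a joint measurement, and $\omega=1$ with non-adaptive single-copy measurements.*

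Indeed, [11, Theorems 1.3 and 1.4] and [12, Theorem 1.9] give unbiased estimators with
$$\mathbb E[\hat\rho\otimes\hat\rho]=\tfrac{N-1}N\rho^{\otimes2}+\tfrac1N(\rho\otimes\mathbb 1+\mathbb 1\otimes\rho)\,\mathrm{SWAP}+\tfrac{\bar\ell}{N^2}\,\mathrm{SWAP}-\mathrm{Lower}.$$
Here $\operatorname{Tr}[(O\otimes O)\,\mathrm{Lower}]\ge0$ and $\bar\ell\le2\sqrt N$, with $\bar\ell=1$ when $N=1$. The single-copy claim follows by averaging $N$ runs of the case $N=1$.

**Lemma S3 (Log-Sobolev inequality and concentration [17, Theorem 5.16]).** *For the Haar measure on $\mathrm{SU}(d)$ with the Hilbert–Schmidt metric, smooth functions satisfy $\operatorname{Ent}[F^2]\le\frac4d\mathbb E|\nabla F|^2$. By Herbst's argument, an $\ell$-Lipschitz function obeys $\Pr[F\ge\mathbb EF+s]\le e^{-ds^2/(4\ell^2)}$ for $s>0$.*

### C. Configurations

Let $\Gamma$ be a set of pairs of energies $(X,Y)$ with $0\le X\le Y$, containing a pair with $X=0$. A *configuration* over $\Gamma$ is a finite family of *components* $(u_a,v_a,X_a,Y_a)$ with $u_a,v_a\ge0$, $(X_a,Y_a)\in\Gamma$ and $\sum_a(u_a+v_a)=1$.

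Its *energy* is $\sum_a(u_aX_a+v_aY_a)$, and it is *feasible* if its energy is at most $1$. A *vacuum component* has $v_a=X_a=0$, so it costs no energy. The *value* of a configuration is $\sqrt{V^2+C^2}$, where
$$V=\sum_av_a,\qquad C=\sum_a\sqrt{u_av_a}.$$
Let $\Delta(\Gamma)$ be the supremum of the values of feasible configurations. Then (2) is $\Delta(\Gamma_\kappa(M))$ with
$$\Gamma_\kappa(M):=\{(h_j,h_i):\ j\le i,\ j^\kappa i>M\}.$$

Write $u_a=w_a\cos^2\theta_a$ and $v_a=w_a\sin^2\theta_a$ with $\theta_a\in[0,\pi/2]$. For $\lambda=\sin^2\phi$ with $\phi\in[0,\pi/2]$, we have
$$\sum_a\big(\sqrt{\lambda u_a}+\sqrt{(1-\lambda)v_a}\big)^2-\lambda=\sum_aw_a\sin^2(\theta_a+\phi)-\sin^2\phi=V\cos2\phi+C\sin2\phi. \tag{S1}$$
The value is therefore the maximum of (S1) over $\phi$. It is at most $1$, and it is attained at some $\phi\le\pi/4$.

Merging two components by adding their weights leaves $V$ unchanged. By Cauchy–Schwarz it does not decrease $C$, and so it does not decrease (S1).

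## II. Tomography under an arbitrary Hamiltonian

This section proves Theorem 4. Subsection A gives part (b), and Subsection B gives part (a).

### A. Sample complexity lower bounds

For $\kappa=2$ we allow measurements on up to $t$ copies at a time and put $N':=tN$. For $\kappa=1$ we put $N':=N$.

**Lemma S4 (Information about a hidden isometry).** *Let $\mathcal A\perp\mathcal B$ be subspaces of dimensions $r\le d$, and let $J:\mathbb C^r\to\mathcal A$ and $J':\mathbb C^r\to\mathcal B$ be isometries. For a fixed angle $\theta$ and a Haar-random $U\in\mathrm{SU}(\mathcal B)$, put*
$$\Psi_U:=\cos\theta\,J+\sin\theta\,UJ',\qquad \tau_U:=\Psi_U\Psi_U^\dagger/r .$$
*The transcript $\mathsf O$ of an algorithm run on $N$ copies of $\tau_U$ satisfies $I(U:\mathsf O)\le8N'r^{1-\kappa}$.*

*Proof.* We write sums over outcomes. For a general POVM $\Lambda$ on these finite-dimensional spaces, they are integrals of densities against the measure $\operatorname{Tr}\Lambda(\mathrm do)$.

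Let $p_U(o)$ be the law of the transcript and put $\mathcal J:=\sum_o|\nabla p_U(o)|^2/p_U(o)$. Terms with $p_U(o)=0$ have zero gradient and are omitted. Apply Lemma S3 to $\sqrt{p_U(o)+s}$ and let $s\downarrow0$. This gives
$$I(U:\mathsf O)=\sum_o\operatorname{Ent}[p_U(o)]\le\mathbb E\mathcal J/d .$$
The derivative of $\tau=\tau_U$ along a traceless Hermitian generator $S$ on $\mathcal B$ is $i[S,\tau]$.

*Unrestricted measurements.* Let $\bar S$ be the sum of $S-\operatorname{Tr}[\tau S]$ over the $N$ copies. Cauchy–Schwarz gives
$$|\partial_Sp(o)|^2\le4p(o)\operatorname{Tr}[\Lambda_o\bar S\tau^{\otimes N}\bar S].$$
So the direction $S$ contributes at most $4\operatorname{Tr}[\tau^{\otimes N}\bar S^2]\le4N\operatorname{Tr}[\tau S^2]$ to $\mathcal J$. An orthonormal basis of generators satisfies $\sum_SS^2\le d\,\mathbb 1$. Hence $\mathcal J\le4Nd$.

*Restricted measurements.* For a POVM on one copy, use $\tau^2=\tau/r$ and $\Lambda_o^2\le\operatorname{Tr}[\Lambda_o]\Lambda_o$ to get
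$$|\nabla p(o)|^2\le\|[\tau,\Lambda_o]\|_2^2\le\frac4r\operatorname{Tr}[\tau\Lambda_o^2]\le\frac4r\operatorname{Tr}[\Lambda_o]\,p(o).$$
Thus $\mathcal J\le4(r+d)/r\le8d/r$.

For a POVM on $t'\le t$ copies, the gradient is a sum of $t'$ terms. Each is the gradient for the one-copy POVM obtained by freezing the other copies at $\tau_U$, and that POVM has the same outcome probabilities at $U$. Hence $\mathcal J\le8t'^2d/r$.

Finally, the score $\nabla\ln p_U$ of an adaptive transcript is the sum of the scores of its rounds, each of which is centred given the past. Their second moments add, so $\mathcal J\le8tNd/r$. ∎

**Theorem S5 (Strong converse).** *Let a feasible configuration over $\Gamma_\kappa(M)$ have value $\Delta'$, and let $\eta\in(0,1)$. For every algorithm using $N$ copies there is a state with $\operatorname{Tr}[\rho H]\le1$ and*
$$\Pr[d_{\rm tr}(\rho,\tilde\rho)\le\Delta'-\eta/2]\le c\,\eta^{-8}\sqrt{(N'+1)/M}.$$
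*If the configuration has a single component, with index $j=1$, then $\rho$ can be taken pure.*

Theorem 4(b) follows by choosing $\Delta'\ge\Delta_\kappa(M)-\eta/2$.

*Proof.* Put $\xi:=(\eta/40)^2$. We prove the bound $2^{12}\xi^{-4}\sqrt{(N'+1)/M}$. It exceeds one unless $M\ge\xi^{-3}$ and $N'\le M$, so assume both.

*Step 1: two components suffice.* Fix $\phi$ at which (S1) equals $\Delta'$. With the pairs and angles fixed, maximising (S1) over $(w_a)$ is a linear programme with two constraints besides non-negativity. We may therefore assume that there are at most two components and that (S1) is at least $\Delta'$.

Let $(j_a,i_a)$ be their indices. If there are two components and $j_1=j_2=1$, merge them, keeping the smaller $i_a$. Otherwise, if there are two, label them so that $j_2\ge2$. In all cases $j_a\ge a$.

*Step 2: the hard states.* Set $r_a:=\max\{1,\lfloor\xi j_a\rfloor\}$ and $d_a:=\lfloor i_a/4\rfloor$. Since $i_a^3>M\ge\xi^{-3}$, we have $\xi j_a/2\le r_a\le\xi i_a$ and $d_a\ge i_a/8$. Also $(i_aj_a)^2>M$. Hence
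$$r_a\le8\xi d_a,\qquad d_ar_a^\kappa\ge\xi^2M/32,\qquad d_ar_a\ge\xi\sqrt M/16. \tag{S2}$$
Define the mutually orthogonal subspaces
$$\mathcal A_a:=\operatorname{span}\{|4l+a\rangle:0\le l<r_a\},\qquad \mathcal B_a:=\operatorname{span}\{|4l+a+2\rangle:0\le l<d_a\}.$$
They lie within the first $j_a$ and the first $i_a$ levels, respectively.

Construct $\Psi_a$ and $\tau_a$ as in Lemma S4, with angle $\theta_a$ and independent Haar unitaries $U_a$. Let $\rho:=\sum_aw_a\tau_a$. Then
$$\operatorname{Tr}[\rho H]\le\sum_a(u_ah_{j_a}+v_ah_{i_a})\le1 .$$
For a single component with $j=1$, this state is pure.

*Step 3: the output misses the hidden part.* Let $G_a$ project onto the eigenvectors of the compression of $\tilde\rho$ to $\mathcal B_a$ whose eigenvalues exceed $1/(\xi r_a)$. Then $\operatorname{Tr}G_a\le\xi r_a$. Put
$$b_a:=\big\|\tilde\rho^{1/2}(\mathbb 1-G_a)U_aJ_a'\big\|_2 .$$
For fixed $\tilde\rho$, this is a $(\xi r_a)^{-1/2}$-Lipschitz function of $U_a$. Its mean is at most $\sqrt{r_a/d_a}\le\sqrt{8\xi}$. By Lemma S3, it exceeds $4\sqrt\xi$ with Haar probability at most $e^{-\xi^2d_ar_a/4}$.

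Now condition on the other unitary, if there is one. A copy of $\rho$ is then obtained from a copy of $\tau_a$ by a fixed channel, so Lemma S4 applies. Fano's inequality and (S2) give
$$\Pr[b_a>4\sqrt\xi]\le\frac{4(8N'r_a^{1-\kappa}+1)}{\xi^2d_ar_a}\le\frac{2^{10}}{\xi^{4}}\Big(\frac{N'}M+\frac1{\sqrt M}\Big)\le\frac{2^{11}}{\xi^4}\sqrt{\frac{N'+1}M}.$$

*Step 4: a distinguishing test.* Suppose that $b_a\le4\sqrt\xi$ for all $a$. Define
$$W_a:=\sin\phi\,J_a+\cos\phi\,(\mathbb 1-G_a)U_aJ_a',\qquad T:=\sum_aW_aW_a^\dagger .$$
The $W_a$ are contractions with orthogonal ranges, so $0\le T\le\mathbb 1$. Moreover,
$$W_a^\dagger\Psi_a=\sin(\theta_a+\phi)\mathbb 1-\cos\phi\sin\theta_a\,J_a'^\dagger U_a^\dagger G_aU_aJ_a'.$$
The subtracted operator is positive and has trace at most $\xi r_a$. Therefore
$$\operatorname{Tr}[T\rho]=\sum_a\frac{w_a}{r_a}\|W_a^\dagger\Psi_a\|_2^2\ge\sum_aw_a\sin^2(\theta_a+\phi)-2\xi .$$
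On the other hand, $\sum_a\|\tilde\rho^{1/2}J_a\|_2^2\le1$, so the triangle inequality yields
$$\operatorname{Tr}[T\tilde\rho]=\sum_a\|\tilde\rho^{1/2}W_a\|_2^2\le\big(\sin\phi+6\sqrt\xi\big)^2 .$$
Subtracting the two bounds gives
$$d_{\rm tr}(\rho,\tilde\rho)\ge\Delta'-12\sqrt\xi-38\xi>\Delta'-\eta/2 .$$
Thus success requires $b_a>4\sqrt\xi$ for some $a$. Step 3 and a union bound prove the claim on average over the unitaries, and hence for some choice of them. ∎

### B. Sample complexity upper bounds

#### 1. An almost triangular decomposition

Let $A\ge1$ be the least integer with $2^{(1+\kappa)A}>M$, and put $\zeta:=\eta^2/(16(A+1))$. Define
$$r_a:=2^a-1\quad(0\le a\le A),\qquad m_a:=\lfloor2M/2^{\kappa(a-1)}\rfloor\quad(1\le a\le A),\qquad m_{A+1}:=r_A .$$
For $1\le a\le A$, the sequence $m_a$ is non-increasing, $m_a\ge2^a>r_a$, and $m_ar_a^\kappa\le8M$.

Let $P_a$ and $Q_a$ project onto the first $r_a$ and the first $m_a$ levels. For $1\le a\le A+1$, the pair
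$$(X_a,Y_a):=(h_{2^{a-1}},\,h_{m_a+1})$$
belongs to $\Gamma_\kappa(M)$.

Given a state $\rho$, set $F_0:=0$, $F_{A+1}:=\rho$, and
$$F_a:=\rho P_a\,(P_a\rho P_a+\zeta/r_a)^{-1}P_a\rho\qquad(1\le a\le A).$$
For $1\le a\le A+1$, put
$$\rho_a:=F_a-F_{a-1},\qquad K_a:=Q_a\rho_aQ_a,\qquad u_a:=\operatorname{Tr}K_a,\qquad v_a:=\operatorname{Tr}\rho_a-u_a .$$

**Lemma S6 (Decomposition).** *The operators $\rho_a$ are positive, sum to $\rho$, and satisfy $\operatorname{Tr}[P_{a-1}\rho_a]\le\zeta$. In particular, $u_{A+1}\le\zeta$. If $\operatorname{Tr}[\rho H]\le1$, then*
$$\sum_a\big[(u_a-\zeta)_+X_a+v_aY_a\big]\le1 .$$

*Proof.* The sum telescopes. For $1\le a\le A$, apply the identity
$$S(S^\dagger S+\gamma)^{-1}S^\dagger=\mathbb 1-(\mathbb 1+SS^\dagger/\gamma)^{-1}$$
with $S=\sqrt\rho P_a$ and $\gamma=\zeta/r_a$. It gives
$$\rho-F_a=\sqrt\rho\,\Big(\mathbb 1+\frac{r_a}\zeta\sqrt\rho P_a\sqrt\rho\Big)^{-1}\sqrt\rho .$$
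The right-hand side lies between $0$ and $\rho$. It decreases with $a$, because $r_aP_a$ increases. Hence $\rho_a\ge0$.

With $B=P_a\rho P_a$, we also have
$$\operatorname{Tr}[P_a\rho_{a+1}]\le\operatorname{Tr}[P_a(\rho-F_a)]=\operatorname{Tr}[\gamma B(B+\gamma)^{-1}]\le\gamma r_a=\zeta .$$
The last claim follows from $H\ge X_a(Q_a-P_{a-1})+Y_a(\mathbb 1-Q_a)$. ∎

#### 2. Estimating the learnable parts

The operator $F_a$ contains an ill-conditioned inverse. We avoid it by solving a constrained least-squares problem.

**Lemma S7 (Estimation).** *Fix $1\le a\le A$ and drop the index. From $N\ge r^2$ copies one can compute a matrix $\hat F$ with*
$$\mathbb E\|\hat F-QFQ\|_1\le\frac{10}\zeta\sqrt{\frac{mr^\kappa}N}.$$
*For $\kappa=2$ the measurements are single-copy and non-adaptive.*

*Proof.* Apply the channel $\rho\mapsto Q\rho Q\oplus\operatorname{Tr}[(\mathbb 1-Q)\rho]$ to each copy, and then use Lemma S2. Let $D:=Q(\hat\rho-\rho)Q$. For both values of $\kappa$ we have $1+\omega r\le3r^{\kappa-1}$.

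For vectors $\varphi,\psi$ in the range of $Q$, apply the variance bound to the real and imaginary parts of $|\psi\rangle\langle\varphi|$. This gives
$$N\,\mathbb E|\langle\varphi|D|\psi\rangle|^2\le\|\varphi\|^2\langle\psi|\rho|\psi\rangle+\|\psi\|^2\langle\varphi|\rho|\varphi\rangle+\omega\|\varphi\|^2\|\psi\|^2 .$$
Summing over matrix entries, every deterministic $S=QSQ$ satisfies
$$N\,\mathbb E\|SDP\|_2^2\le3r^{\kappa-1}\|S\|_2^2+r\operatorname{Tr}[S\rho S^\dagger]. \tag{S3}$$

Let $\gamma=\zeta/r$, $B=P\rho P$, $\Theta=Q\rho P$ and $Z=\Theta(B+\gamma)^{-1}$. Then
$$QFQ=\Theta Z^\dagger=Z(B+\gamma)Z^\dagger .$$
This operator has trace at most one, and $Z=ZP$. Hence $\|Z\|_2^2\le1/\gamma$ and $\operatorname{Tr}[Z\rho Z^\dagger]\le1$. By (S3) and $r\le m$,
$$\max\big\{\mathbb E\|QDP\|_2^2,\ \mathbb E\|ZDP\|_2^2\big\}\le\frac{4mr^{\kappa-1}}{\zeta N}. \tag{S4}$$

Put $\hat B=P\hat\rho P$ and $\hat\Theta=Q\hat\rho P$. Among the matrices $\hat Z=Q\hat ZP$ with $\|\hat Z\|_2^2\le1/\gamma$, choose one that minimises the Hilbert–Schmidt norm of the residual
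$$\hat{\mathcal R}:=\hat\Theta-\hat Z(\hat B+\gamma).$$
Output $\hat F:=\hat Z\hat\Theta^\dagger$.

The true $Z$ is a competitor, with residual $\mathcal R:=\hat\Theta-Z(\hat B+\gamma)=QDP-ZDP$. Hence $\|\hat{\mathcal R}\|_2\le\|\mathcal R\|_2$. Moreover,
$$\hat F=\hat Z(\hat B+\gamma)Z^\dagger+\hat Z\mathcal R^\dagger=\hat\Theta Z^\dagger-\hat{\mathcal R}Z^\dagger+\hat Z\mathcal R^\dagger .$$
Hölder's inequality now gives
$$\|\hat F-\Theta Z^\dagger\|_1\le\frac{\|QDP\|_2+2\|\mathcal R\|_2}{\sqrt\gamma}\le\sqrt{\frac r\zeta}\,\big(3\|QDP\|_2+2\|ZDP\|_2\big).$$
Take expectations and use (S4). ∎

#### 3. Choosing the weights

For $u,v,s\ge0$, let $f(u,v,s)$ be the largest eigenvalue of
$$\begin{pmatrix}u-s&\sqrt{uv}\\ \sqrt{uv}&v\end{pmatrix}.$$
The other eigenvalue is at most zero. Explicitly,
$$f=\tfrac12\Big[u+v-s+\sqrt{(u+v-s)^2+4vs}\Big]=\max_{0\le\lambda\le1}\Big[\big(\sqrt{\lambda u}+\sqrt{(1-\lambda)v}\big)^2-\lambda s\Big]. \tag{S5}$$
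So $f\ge v$, and $f$ is $1$-Lipschitz in $u$ and convex in $s$. It is concave in $v$, because the radicand equals $(u+v+s)^2-4us$.

**Lemma S8 (One component).** *Let $\sigma\ge0$ be trace class and let $Q$ be a projector. Put $K=Q\sigma Q$, $u=\operatorname{Tr}K$ and $v=\operatorname{Tr}\sigma-u$. Suppose that $\hat K\ge0$ and $\|\hat K-K\|_1\le\zeta$. Let $\hat\tau=\hat K/\operatorname{Tr}\hat K$, or any state if $\hat K=0$. Then, for all $s\ge0$,*
$$\operatorname{Tr}(\sigma-s\hat\tau)_+\le f(u,v,s)+\sqrt{s\zeta}.$$

*Proof.* The left-hand side is at most $u+v\le f+u$. This settles the case $u=0$.

For $u>0$, let $|\psi\rangle$ purify $\sigma$. The operator $|\psi\rangle\langle\psi|-\frac suQ|\psi\rangle\langle\psi|Q$ has the same non-zero eigenvalues as the above $2\times2$ matrix. Tracing out the purifying system gives $\operatorname{Tr}(\sigma-sK/u)_+\le f$.

Since $d_{\rm tr}(K/u,\hat\tau)\le\zeta/u$, the left-hand side is therefore also at most $f+s\zeta/u$. Finally, $\min\{u,s\zeta/u\}\le\sqrt{s\zeta}$. ∎

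**Lemma S9 (Minimax weights).** *Fix numbers $\underline u_a\ge0$ for $1\le a\le A+1$. Let $\mathcal V$ be the set of vectors $v\ge0$ with*
$$\sum_a(\underline u_a+v_a)\le1,\qquad\sum_a(\underline u_aX_a+v_aY_a)\le1 .$$
*There is a probability vector $s$ such that $\sum_af(\underline u_a,v_a,s_a)\le\Delta_\kappa(M)$ for all $v\in\mathcal V$.*

*Proof.* Assume that $\mathcal V$ is not empty. The sum is convex in $s$ and concave in $v$. By the minimax theorem, it suffices to find a suitable $s$ for each fixed $v\in\mathcal V$.

The last bracket in (S5) is concave in $\lambda$ and affine in $s$. A second use of the minimax theorem gives
$$\min_s\sum_af(\underline u_a,v_a,s_a)=\max_{\phi_a\in[0,\pi/2]}\Big[\sum_aw_a\sin^2(\theta_a+\phi_a)-\sin^2\phi\Big],\qquad\phi:=\max_a\phi_a,$$
where $\underline u_a=w_a\cos^2\theta_a$ and $v_a=w_a\sin^2\theta_a$.

Put $\theta_a':=\min\{\theta_a,\pi/2-\phi\}$. Then $\sin^2(\theta_a+\phi_a)\le\sin^2(\theta_a'+\phi)$. Replacing $\theta_a$ by $\theta'_a$ does not raise the energy, because $X_a\le Y_a$. Add a vacuum component of weight $1-\sum_aw_a$. The result is a feasible configuration for which (S1) is at least the bracket above. Hence the bracket is at most $\Delta_\kappa(M)$. ∎

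#### 4. The tomography algorithm

> **Table I. Tomography under the constraint $\operatorname{Tr}[\rho H]\le1$.**
>
> **Input:** $M$, $\eta$, $\delta$ and copies of $\rho$. **Output:** a state $\tilde\rho$.
>
> 1. For each $1\le a\le A$, compute an estimate $\hat F_a$ of $Q_aF_aQ_a$ with trace-norm error $\zeta/4$ and failure probability $\delta/A$. Put $\hat F_0=0$.
> 2. For $1\le a\le A$, let $\hat K_a$ be a positive matrix on the range of $Q_a$ that is closest in trace norm to $\hat F_a-Q_a\hat F_{a-1}Q_a$. Put $\hat K_{A+1}=0$.
> 3. Put $\underline u_a=(\operatorname{Tr}\hat K_a-2\zeta)_+$ and choose $s$ as in Lemma S9.
> 4. Return $\tilde\rho=\sum_as_a\hat\tau_a$. Here $\hat\tau_a=\hat K_a/\operatorname{Tr}\hat K_a$, or $\hat\tau_a=|1\rangle\langle1|$ if $\hat K_a=0$.

**Theorem S10 (Correctness).** *The algorithm in Table I satisfies Theorem 4(a).*

*Proof.* Recall that $m_ar_a^\kappa\le8M$. By Lemma S7, Markov's inequality and Lemma S1, Step 1 can be carried out with $O(AM\zeta^{-4}\ln(2A/\delta))$ copies. Since $A=O(\ln(2M))$, this is within the claimed bound. Assume from now on that all estimates in Step 1 succeed.

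Because $m_a$ is non-increasing, $\hat F_a-Q_a\hat F_{a-1}Q_a$ is within $\zeta/2$ of $K_a\ge0$. Hence $\|\hat K_a-K_a\|_1\le\zeta$. By Lemma S6 this also holds for $a=A+1$. It follows that
$$u_a-3\zeta\le\underline u_a\le(u_a-\zeta)_+ .$$
So the true vector $v$ lies in $\mathcal V$, again by Lemma S6. Therefore
$$\begin{aligned}d_{\rm tr}(\rho,\tilde\rho)&\le\sum_a\operatorname{Tr}(\rho_a-s_a\hat\tau_a)_+\\&\overset{\rm(i)}\le\sum_a\big[f(u_a,v_a,s_a)+\sqrt{s_a\zeta}\big]\\&\overset{\rm(ii)}\le\Delta_\kappa(M)+3(A+1)\zeta+\sqrt{(A+1)\zeta}\\&\le\Delta_\kappa(M)+\eta .\end{aligned}$$
Step (i) is Lemma S8. Step (ii) combines the Lipschitz property of $f$, Lemma S9 and Cauchy–Schwarz. ∎

## III. Tomography of moment-constrained states

We now specialise to $H=(\hat N_n/nE)^k$ with real $k\ge1$. The label $\kappa=0$ denotes tomography of pure states. For $\kappa\in\{0,1,2\}$ and $\varepsilon\in(0,1]$, define
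$$R^{\rm inc}_\kappa(\varepsilon):=(1+\kappa)\,g\big(E/\varepsilon^{1/k}\big),\qquad R^{\rm coh}_\kappa(\varepsilon):=\max_{\substack{0\le x\le y\\(1-\varepsilon^2)x^k+\varepsilon^2y^k\le E^k}}\big[\kappa g(x)+g(y)\big].$$
Let $R_\kappa:=\max\{R_\kappa^{\rm inc},R_\kappa^{\rm coh}\}$. In particular, $R_0(\varepsilon)=g(E/\varepsilon^{2/k})$.

**Theorem S11 (Rates under a moment constraint).** *For all $k\ge1$, $E>0$, $\varepsilon\in(0,1)$ and $\kappa\in\{0,1,2\}$, task $\kappa$ under the constraint $\operatorname{Tr}[\rho\hat N_n^k]\le(nE)^k$ has rate $R_\kappa(\varepsilon)$.*

Theorems 1–3 follow from the case $k=1$, together with Lemma S12(c) and (d). Subsection A collects properties of $R_\kappa$, Subsection B solves the variational problem, and Subsection C completes the proof.

### A. Properties of the rate

**Lemma S12.**

*(a) $R_\kappa$ is strictly decreasing on $(0,1]$.*

*(b) If $\varepsilon<\varepsilon'\le1$, then $R_\kappa(\varepsilon)\le R_\kappa(\varepsilon')+6\ln(\varepsilon'/\varepsilon)$.*

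*(c) If $k=1$, $E\ge1/2$ and $\kappa\in\{1,2\}$, then $R_\kappa=R_\kappa^{\rm inc}$.*

*(d) If $k=1$ and $E<1/e$, then $R_1^{\rm coh}(\varepsilon)>R_1^{\rm inc}(\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof.* (a) The function $R^{\rm inc}_\kappa$ is strictly decreasing. Let $\varepsilon<\varepsilon'$, and let $(x,y)$ attain $R_\kappa^{\rm coh}(\varepsilon')$. If $x=y$, then $x\le E$, so $R_\kappa^{\rm coh}(\varepsilon')<R_\kappa^{\rm inc}(\varepsilon)$. If $x<y$, the constraint is slack at $\varepsilon$ and $y$ can be increased.

(b) Since $xg'(x)\le1$, we have $g(x)\le g(\gamma x)-\ln\gamma$ for $\gamma\in(0,1]$. This handles $R_\kappa^{\rm inc}$. It also handles $R_\kappa^{\rm coh}$: if $(x,y)$ is feasible at $\varepsilon$ and $\gamma=(\varepsilon/\varepsilon')^{2/k}$, then $(\gamma x,\gamma y)$ is feasible at $\varepsilon'$.

(c) For $x\le y$ we have $2g(x)+g(y)\le\frac32[g(x)+g(y)]$, so it suffices to treat $\kappa=1$. If $\varepsilon^2\ge1/2$, then $(x+y)/2\le E$, and the claim follows from the concavity of $g$.

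If $\varepsilon^2<1/2$, then
$$2\varepsilon\sqrt{1-\varepsilon^2}\sqrt{(x+\tfrac12)(y+\tfrac12)}\overset{\rm(i)}\le E+\tfrac12\overset{\rm(ii)}\le\sqrt{1-\varepsilon^2}\,(2E+\varepsilon).$$
Step (i) is the AM–GM inequality. Step (ii) holds at $E=1/2$ because
$$(1-\varepsilon^2)(1+\varepsilon)^2=1+\varepsilon(2-2\varepsilon^2-\varepsilon^3)\ge1 .$$
It persists for larger $E$ because $2\sqrt{1-\varepsilon^2}\ge1$. Thus the geometric mean of $x+\frac12$ and $y+\frac12$ is at most $E/\varepsilon+\frac12$.

With $\beta=g'(x)=\ln(1+1/x)$, the quantity $(x+\frac12)g'(x)=\frac\beta2\coth\frac\beta2$ decreases in $x$. So $g$ is a concave function of $\ln(x+\frac12)$, and $g(x)+g(y)\le2g(E/\varepsilon)$.

(d) As $x\to\infty$, $g(x)=\ln(ex)+o(1)$. Hence, as $\varepsilon\to0$,
$$R_1^{\rm coh}-R_1^{\rm inc}\ge g(E/\varepsilon^2)-2g(E/\varepsilon)\to-\ln(eE)>0 .\qquad∎$$

### B. Solving the variational problem

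Fix $\kappa\in\{1,2\}$ and $R>0$. Let $z(\sigma):=(g^{-1}(\sigma)/E)^k$ be the energy at entropy $\sigma$ per mode. The many-mode analogue of $\Gamma_\kappa(e^{nR})$ is
$$\bar\Gamma(R):=\{(z(\sigma),z(\sigma')):\ 0\le\sigma\le\sigma',\ \kappa\sigma+\sigma'\ge R\}.$$
Scaling both entropies down lowers both energies. To compute $\Delta(\bar\Gamma(R))$ it therefore suffices to use the pairs
$$(X_\sigma,Y_\sigma):=(z(\sigma),z(R-\kappa\sigma)),\qquad0\le\sigma\le\sigma_*:=R/(1+\kappa).$$
With $z_*:=z(\sigma_*)$, these satisfy $X_\sigma\le z_*\le Y_\sigma$.

**Lemma S13 (At most one interior maximum).** *Let $\alpha,\mu>0$ and $0<\lambda\le1/2$. Apart from possibly $\sigma_*$, at most one point of $[0,\sigma_*]$ maximises*
$$\Phi(\sigma):=\frac\lambda{\alpha+\mu X_\sigma}+\frac{1-\lambda}{\alpha+\mu Y_\sigma}.$$

*Proof.* For $\sigma>0$, put
$$\chi:=\frac{\alpha+\mu z}{\sqrt{z'}},\qquad\tilde\chi(\sigma):=\chi(R-\kappa\sigma),\qquad q:=\chi/\tilde\chi .$$
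Then $\Phi'=\mu[\kappa(1-\lambda)\tilde\chi^{-2}-\lambda\chi^{-2}]$. So $\Phi'$ has the sign of $q-q_0$, where
$$q_0:=\sqrt{\frac{\lambda}{\kappa(1-\lambda)}}\le1=q(\sigma_*).$$

Let $\ell:=z''/z'$. Differentiating twice shows that both $1/\sqrt{z'}$ and $z/\sqrt{z'}$ solve the linear equation
$$\chi''=\Omega\chi,\qquad\Omega:=\tfrac14\ell^2-\tfrac12\ell' .$$
Hence $\chi$ solves it too.

We claim that $\Omega$ is strictly decreasing. Let $x=g^{-1}(\sigma)$ and $\beta=\ln(1+1/x)$. Then
$$z'=\frac{kx^{k-1}}{E^k\beta},\qquad\frac{\mathrm d\beta}{\mathrm d\sigma}=-\frac{2(\cosh\beta-1)}\beta,\qquad\ell=(k-1)\frac{e^\beta-1}\beta+\frac{2(\cosh\beta-1)}{\beta^2}.$$
It follows that
$$\Omega=\frac{\ell^2}4+\frac{\cosh\beta-1}\beta\,\frac{\mathrm d\ell}{\mathrm d\beta}$$
is a non-constant power series in $\beta$ with non-negative coefficients. Since $\beta>0$ decreases with $\sigma$, the claim follows.

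The Wronskian $\mathcal W:=\chi'\tilde\chi-\chi\tilde\chi'=\tilde\chi^2q'$ satisfies
$$\mathcal W'=\big[\Omega(\sigma)-\kappa^2\Omega(R-\kappa\sigma)\big]\chi\tilde\chi .$$
The bracket is strictly decreasing. So $\mathcal W$ first increases strictly and then decreases strictly, where either stretch may be empty. Consequently there are $0\le\sigma_1\le\sigma_2\le\sigma_*$ such that $q$ is strictly decreasing up to $\sigma_1$, strictly increasing from $\sigma_1$ to $\sigma_2$, and strictly decreasing from $\sigma_2$ to $\sigma_*$.

As $\sigma\downarrow0$, we have $z'\to0$ and $q\to\infty$. So $0$ is not a maximiser. Any maximiser $\sigma\in(0,\sigma_*)$ has $q(\sigma)=q_0$. It cannot satisfy $\sigma\ge\sigma_2$, since then $q(\sigma)>q(\sigma_*)\ge q_0$. It cannot lie in $[\sigma_1,\sigma_2)$, since then $\Phi'>0$ just to its right. It therefore lies in $(0,\sigma_1)$, where $q$ is injective. ∎

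**Lemma S14 (Only two strategies survive).** *For $\kappa\in\{1,2\}$ and $\varepsilon\in(0,1)$, we have $\Delta(\bar\Gamma(R_\kappa(\varepsilon)))=\varepsilon$.*

*Proof.* Write $R=R_\kappa(\varepsilon)$ and $\Delta=\Delta(\bar\Gamma(R))$. If $R=R^{\rm inc}_\kappa(\varepsilon)$, take the component $(0,\varepsilon,z_*,z_*)$ together with a vacuum component. If $R=R_\kappa^{\rm coh}(\varepsilon)$, with optimiser $(x,y)$, take the single component $(1-\varepsilon^2,\varepsilon^2,(x/E)^k,(y/E)^k)$. Either configuration is feasible and has value $\varepsilon$. Thus $\varepsilon\le\Delta\le1$.

For the reverse inequality, it suffices to prove that
$$\Delta z_*\le1\qquad\text{or}\qquad(1-\Delta^2)X_\sigma+\Delta^2Y_\sigma\le1\ \text{ for some }\sigma. \tag{S6}$$
Indeed, these alternatives give $R\le R^{\rm inc}_\kappa(\Delta)$ and $R\le R_\kappa^{\rm coh}(\Delta)$, respectively. Lemma S12(a) then implies $\Delta\le\varepsilon$.

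The triples (energy, $V$, $C$) of configurations form the convex hull of a compact set parametrised by $(\sigma,\theta)$. So an optimal feasible configuration exists, and we may take all its $w_a$ to be positive. Choose $\lambda=\sin^2\phi\le1/2$ at which (S1) equals $\Delta$.

This configuration maximises the linear functional (S1) subject to the energy constraint, which the vacuum satisfies strictly. Hence there is a Lagrange multiplier $\mu\ge0$ such that each of its components maximises
$$\sin^2(\theta+\phi)-\mu(X_\sigma\cos^2\theta+Y_\sigma\sin^2\theta)$$
over $(\sigma,\theta)$. Call the maximum $\alpha$. The vacuum shows that $\alpha\ge\lambda$.

If $\lambda=0$, then $\Delta=V$ and the energy is at least $Vz_*$. So (S6) holds.

If $\mu=0$, then all $\theta_a$ equal $\pi/2-\phi$, and $\Delta=\sin\theta_a$. The component with the least energy per unit weight gives (S6).

Now let $\lambda,\mu>0$. For all $\sigma$ and all $u,v\ge0$,
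$$\big(\sqrt{\lambda u}+\sqrt{(1-\lambda)v}\big)^2\le(\alpha+\mu X_\sigma)u+(\alpha+\mu Y_\sigma)v,$$
with equality for the optimal components. By Cauchy–Schwarz, the largest ratio of the left side to the right side at fixed $\sigma$ is $\Phi(\sigma)$. So $\Phi\le1$ everywhere, and $\Phi=1$ at every $\sigma$ that is used.

By Lemma S13, the configuration uses at most one point $\sigma<\sigma_*$. Merge the components at that point into $(u,v,X,Y)$. If there are none, take $u=v=0$ and $\sigma=0$. Let $w=1-u-v$ be the total weight at $\sigma_*$. Then
$$\Delta\le\big(\sqrt{\lambda u}+\sqrt{(1-\lambda)v}\big)^2+w-\lambda .$$
The right-hand side is the quadratic form of
$$\begin{pmatrix}-v&\sqrt{uv}\\\sqrt{uv}&v+w\end{pmatrix}$$
at the unit vector $(\sqrt\lambda,\sqrt{1-\lambda})$. This matrix has trace $w$ and determinant $-v$. So $\Delta>0$ lies between its eigenvalues, and $\Delta^2\le w\Delta+v$. Equivalently,
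$$\frac v{\Delta^2}+\frac w\Delta\ge1 .$$
Since $X\le z_*\le Y$, feasibility yields
$$\begin{aligned}1&\ge X+v(Y-X)+w(z_*-X)\\&\ge X+\min\{\Delta^2(Y-X),\ \Delta(z_*-X)\}\\&\ge\min\{(1-\Delta^2)X+\Delta^2Y,\ \Delta z_*\}.\end{aligned}$$
This is (S6). ∎

### C. Proof of Theorem S11

Order the Fock states by photon number. There are $D(m)=\binom{n+m}n$ of them with at most $m$ photons. The entropy bounds for binomial coefficients [18, Ch. 10, Lemma 7] give
$$\frac{e^{ng(m/n)}}{\sqrt{8n}}\le D(m)\le e^{ng(m/n)} .$$
Also $D(m+1)\le(n+1)D(m)$. Hence, for real $x\ge0$,
$$e^{ng(x)}/c_n\le D(\lfloor nx\rfloor)\le e^{ng(x)},\qquad c_n:=(n+1)\sqrt{8n}. \tag{S7}$$

Put $\eta:=\varepsilon(1-\varepsilon)/(2n)$ and $\varepsilon_\pm:=\varepsilon\pm\eta\in(0,1)$. Write $R:=R_\kappa(\varepsilon)$ and $R_\pm:=R_\kappa(\varepsilon_\pm)$. Lemma S12(b) gives
$$e^{nR_-}\le64\,e^{nR},\qquad e^{nR_+}\ge e^{-3}e^{nR}. \tag{S8}$$

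*Lower bounds.* Let $M:=e^{nR_+}/(2c_n^3)$. If $M<1$, the strong converse is trivial by (S8). So assume $M\ge1$.

First let $\kappa\in\{1,2\}$. Given $x\le y$ with $\kappa g(x)+g(y)\ge R_+$, take $j=D(\lfloor nx\rfloor)$ and $i=D(\lfloor ny\rfloor)$. Then $j\le i$, $h_j\le(x/E)^k$ and $h_i\le(y/E)^k$. Moreover, $j^\kappa i>M$ by (S7). So every pair in $\bar\Gamma(R_+)$ can be replaced by a pair in $\Gamma_\kappa(M)$ without raising either energy. Lemma S14 then gives $\Delta_\kappa(M)\ge\varepsilon+\eta$. Theorem S5 and (S8) yield the strong converse, including the version for $t$ copies at a time.

For pure states, take $y=E/\varepsilon_+^{2/k}$ and $i=D(\lfloor ny\rfloor)>M$. The single component $(1-\varepsilon_+^2,\varepsilon_+^2,h_1,h_i)$ is feasible over $\Gamma_1(M)$ and has value $\varepsilon_+$. The strong converse follows from the last statement of Theorem S5.

*Upper bounds.* Let $M:=e^{nR_-}$, and first let $\kappa\in\{1,2\}$. If level $i$ has $\nu_i$ photons, then $i\le D(\nu_i)\le e^{ng(\nu_i/n)}$. Hence $j^\kappa i>M$ implies
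$$\kappa g(\nu_j/n)+g(\nu_i/n)>R_- .$$
This means that $\Gamma_\kappa(M)\subseteq\bar\Gamma(R_-)$, so $\Delta_\kappa(M)\le\varepsilon-\eta$ by Lemma S14. Theorem 4(a) and (S8) give achievability.

For a pure state $\psi$ we follow [1]. Project each copy onto photon numbers at most $nE/\varepsilon_-^{2/k}$. By (S7), this subspace has dimension at most $M$. By Markov's inequality, the discarded weight is at most $\varepsilon_-^2$. So the normalised projection is within trace distance $\varepsilon_-$ of $\psi$, and each copy survives with probability at least $1-\varepsilon$.

Learn the projected state to error $\eta$. By a Chernoff bound on the number of surviving copies, this takes
$$O\Big(\frac{M\ln(2/\delta)}{(1-\varepsilon)\eta^2}\Big)$$
copies of $\psi$. By (S8), this is at most $L^ce^{nR}\ln(2/\delta)$. ∎
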